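# The restricted Erlang-R queue with a holding room: QED limits, error bounds and explicit formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted Erlang-R queue is a Markovian model of a facility with $s$ servers, $n$ places, and customers who return to service with probability $p\in(0,1)$. Van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov found its Quality-and-Efficiency-Driven (QED) limits when arrivals to a full facility are blocked. For arrivals who wait in a holding room they proposed a heuristic. We prove steady-state QED limits for every holding room that scales as $\ell\sqrt{R_1}$, where $R_1$ is the offered load and $\ell\ge0$. We also prove them for an unlimited room, under an explicit strict stability condition. For fixed parameters and rounded square-root capacities, the error is $O(R_1^{-1/2})$. The limits are integrals against the invariant density of a planar diffusion. For the unlimited room we evaluate them explicitly up to $O(((1-p)/p)^{3/2})$, and show that the heuristic strictly underestimates delay when $p$ is close to one.

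## 1 Introduction

A hospital ward needs both nurses and beds. A patient keeps her bed throughout her stay and needs a nurse only intermittently. When all beds are taken, a new patient is either sent elsewhere or waits, typically in the emergency department. The first policy gives a product-form network. The second does not, and this has limited its analysis in the many-server regime.

**The restricted Erlang-R model.** We study the model of van Leeuwaarden, Mathijsen, Sloothaak and Yom-Tov [14]. Patients arrive as a Poisson process of constant rate $\lambda$ to a facility with $n$ beds and $s$ nurses. An admitted patient is *needy* until she completes an exponential service of rate $\mu$. She then leaves with probability $1-p$. Otherwise she is *content* for an exponential time of rate $\delta$, after which she is needy again.

We let up to $m$ patients wait for a bed in a *holding room*, and block further arrivals. Both queues are served in order of arrival. The blocking and holding models of [14] are the cases $m=0$ and $m=\infty$.

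### 1.1 Contributions

The main theorem of [14, §4.2] gives, for $m=0$, the QED limits of the delay probability, the scaled blocking probability and the scaled mean wait. It gives no rate of convergence. For $m=\infty$, [14, §4.3] gives a fixed-point heuristic in place of a limit theorem. We improve on this as follows.

- **Limits with a rate.** Theorem 1 covers rooms of size $\ell\sqrt{R_1}+o(\sqrt{R_1})$ for every $\ell\ge0$. It also covers $m=\infty$ when an explicit function $\theta$ of the staffing parameters is positive. If $\theta<0$, large systems with $m=\infty$ are unstable. For rounded square-root capacities, the stationary law converges in weighted total variation at rate $R_1^{-1/2}$, and five performance measures converge at the same rate.
- **Explicit formulas.** For $m=\infty$ and $\theta>0$, Theorem 2 evaluates the limits up to $O(((1-p)/p)^{3/2})$. This includes the probability of waiting for a bed and the mean wait for a bed, which the heuristic does not provide.
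- **The bias of the heuristic.** In the same setting, and for $p$ close to one, the heuristic lies strictly below the true limits of the delay probability and the mean wait (Proposition 2).

## 2 Literature review

The QED regime goes back to Halfin and Whitt [10]. Returning customers were studied in this regime by de Véricourt and Jennings [11] for a *closed ward*, in which every bed is always occupied, and by Yom-Tov and Mandelbaum [19] without a bed constraint. Khudyakov et al. [12] and the blocking analysis of [14] scale two resources at once and rely on a product form. A revision [20] of [14] appeared in 2026. We could not consult its full text, and our comparisons refer to the arXiv version.

**Aggregation.** The holding model is a semi-open queueing network. A classical approximation replaces the inner network by a single server working at the throughput of the closed network; see Avi-Itzhak and Heyman [1] and Dallery [7]. Campello et al. [5] use a two-time-scale approximation of this kind for case managers. Otten et al. [16] recover Dallery's formula by another route and note that they have no error bounds for it. The leading terms in Theorem 2 are the QED form of this known approximation. Our contribution there is the error bound and the correction to the mean wait for a bed.

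**Steady-state diffusion approximations.** Our limit is a piecewise Ornstein–Uhlenbeck process, related to those of Puhalskii and Reiman [18]. We compare generators through a Poisson equation, following Gurvich [9] and Braverman and Dai [4]. To handle discontinuous test functions we use a lattice version of the Fisher information bound of Bogachev and Röckner [3]. The proof of Theorem 2 uses averaging correctors, as in [17], and one-dimensional Stein estimates, as in [6]. We combine these with a pointwise bound on the stream function of the stationary probability current.

## 3 Models and performance measures

### 3.1 Two-dimensional Markov process

Fix $\mu,\delta>0$ and $p\in(0,1)$, and put
$$
q=1-p,\qquad \tau=\frac qp,\qquad R_1=\frac{\lambda}{q\mu},\qquad r=\frac{\delta}{\delta+p\mu},\qquad \xi=\frac r{1-r}=\frac\delta{p\mu}.
$$
Let $N\le n+m$ be the total number of patients, and let $K\le N\wedge n$ be the number of content patients. Then $H=(N-n)^+$ patients are holding, $Q_1=(N\wedge n)-K$ are needy, and $B=Q_1\wedge s$ nurses are busy. The pair $(N,K)$ is an irreducible Markov chain with rates
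$$
\begin{array}{ll}
N\to N+1:\ \lambda\mathbf 1\{N<n+m\},\qquad & N\to N-1:\ q\mu B,\\
K\to K+1:\ p\mu B, & K\to K-1:\ \delta K.
\end{array}\tag{1}
$$
For $m=\infty$, it is stable if and only if $R_1$ is less than the mean of $B$ in the closed ward [14, Proposition 1].

### 3.2 Performance measures

Let $W$ be the wait for a nurse per visit, and let $W_H$ be the wait for a bed per admitted patient. A visit is delayed exactly when its service starts at a completion that occurs while $Q_1>s$. In steady state, flow balance, PASTA and Little's law therefore give the exact identities
$$
\begin{gathered}
\mathbb P(\text{block})=1-\frac{\mathbb EB}{R_1},\qquad
\mathbb P(\text{hold})=\mathbb P(n\le N<n+m),\qquad
\mathbb P(\text{delay})=\frac{s\,\mathbb P(Q_1>s)}{\mathbb EB},\\
\mathbb EW=\frac{\mathbb E(Q_1-s)^+}{\mu\,\mathbb EB},\qquad
\mathbb EW_H=\frac{\mathbb EH}{q\mu\,\mathbb EB}.
\end{gathered}\tag{2}
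$$

## 4 Two-fold QED regime

### 4.1 Scaling rule and stability

Let $\lambda\to\infty$ with
$$
s=R_1+\beta\sqrt{R_1}+o(\sqrt{R_1}),\qquad n=\frac{R_1}r+\gamma\sqrt{\frac{R_1}r}+o(\sqrt{R_1}),\qquad \beta,\gamma\in\mathbb R.\tag{3}
$$
For the holding room, assume either that $m/\sqrt{R_1}\to\ell\in[0,\infty)$, or that $m=\ell=\infty$. Write
$$
\varepsilon=R_1^{-1/2},\qquad c=\gamma/\sqrt r,\qquad \beta_\varepsilon=\varepsilon(s-R_1),\qquad c_\varepsilon=\varepsilon(n-R_1/r).
$$
Our error parameter is
$$
d=\varepsilon+|\beta_\varepsilon-\beta|+|c_\varepsilon-c|+|\varepsilon m-\ell|,
$$
with the last term omitted when $m=\infty$. If the capacities are obtained by rounding, then $d\le4R_1^{-1/2}$.

The scaled state is $\mathbf x=(x,y)=\varepsilon(N-R_1/r,\ K-R_1/\xi)$. In the limit, the scaled numbers of needy patients and busy nurses are
$$
z=(x\wedge c)-y,\qquad b=z\wedge\beta.
$$
Define
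$$
\pi_*(x,y)=\exp\Big(-\frac{\xi y^2}2-\int_0^z(t\wedge\beta)\,dt\Big),
$$
and let $\nu_x$ be the probability density in $y$ proportional to $\pi_*(x,\cdot)$. For any density $\nu$, we write $\nu(F)$ for the integral of $F$ against it.

The density $\nu_c$ describes the closed ward. Let $M=\Phi/\phi$ be the ratio of the standard normal distribution function to its density, and let $\omega=(\gamma-\beta/\sqrt r)/\sqrt{1-r}$. Then
$$
\begin{aligned}
\theta&:=\nu_c(b)=\frac{\beta M(\omega)+r\gamma M(-\omega\sqrt r)-\sqrt{r(1-r)}}{M(\omega)+\sqrt r\,M(-\omega\sqrt r)},\\
g^c&:=\nu_c(z>\beta)=\frac{M(\omega)}{M(\omega)+\sqrt r\,M(-\omega\sqrt r)},\qquad
h^c:=\nu_c\big((z-\beta)^+\big)=\frac{\gamma\sqrt r-\theta}r.
\end{aligned}\tag{4}
$$

**Proposition 1.** *Let $m=\infty$ and assume (3). For all large $\lambda$, the system is stable if $\theta>0$ and unstable if $\theta<0$.*

Appendix A derives (4) and deduces the proposition from the criterion of [14]. Since $\theta<\min\{\beta,\gamma\sqrt r\}$, the condition $\theta>0$ forces $\beta,\gamma>0$. The converse fails: $r=\beta=\gamma=1/4$ gives $\theta\approx-0.05$.

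### 4.2 QED limits for Erlang-R with a holding room

Consider the diffusion on $\Omega=\{x\le c+\ell\}$ with generator
$$
\mathcal Au=q\,(u_{xx}-b\,u_x)+p\,\big(u_{yy}+(b-\xi y)u_y\big),\tag{5}
$$
normally reflected at $x=c+\ell$ if $\ell<\infty$.

To compare it with the chain, spread the stationary probability of each state uniformly over the square $(x-\varepsilon,x]\times(y-\varepsilon,y]$. If $\ell<\infty$, translate all squares horizontally, by at most $d$, so that the last column ends at $c+\ell$. Call the resulting density $\pi_\varepsilon$.

**Theorem 1.** *Assume the scaling of §4.1, with either $\ell<\infty$, or $m=\infty$ and $\theta>0$. Then the diffusion (5) has a unique invariant law, whose density $\pi$ is positive almost everywhere on $\Omega$. There is a constant $C=C(\beta,\gamma,\ell,r,p)$ such that, for all large $\lambda$,*
$$
\int_\Omega(1+|\mathbf x|)\,|\pi_\varepsilon-\pi|\le Cd.\tag{6}
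$$
*Moreover,*
$$
\begin{aligned}
\mathbb P(\mathrm{delay})&=g+O(d), & g&=\pi(z>\beta),\\
\sqrt{R_1}\,\mathbb P(\mathrm{block})&=f+O(d), & f&=-\pi(b),\\
\mu\sqrt{R_1}\,\mathbb EW&=h+O(d), & h&=\pi\big((z-\beta)^+\big),\\
\mathbb P(\mathrm{hold})&=P+O(d), & P&=\pi(x>c),\\
q\mu\sqrt{R_1}\,\mathbb EW_H&=w+O(d),\qquad & w&=\pi\big((x-c)^+\big).
\end{aligned}
$$

The proof is in Appendix B. Positivity of $\pi$ gives $0<g<1$, and $0<P<1$ when $\ell>0$. Both queues then show QED behavior.

For $\ell=0$, the drift in (5) is $\operatorname{diag}(q,p)\nabla\log\pi_*$, so $\pi$ is proportional to $\pi_*\mathbf 1\{x\le c\}$. We denote the corresponding limits by $g^b,f^b,h^b$. They are the Gaussian integrals evaluated in [14, §4.2], with time in units of $1/\mu$. Theorem 1 thus contains that limit theorem and adds a rate to it.

### 4.3 Explicit formulas for Erlang-R with holding

For $m=\infty$, denote the limits by $g^h,h^h,P^h,w^h$. Define
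$$
\bar P=\frac{f^b}{f^b+\theta},\qquad \bar g=(1-\bar P)g^b+\bar Pg^c,\qquad \bar h=(1-\bar P)h^b+\bar Ph^c,\tag{7}
$$
$$
\sigma^2=\int_{\mathbb R}\frac1{\nu_c(y)}\Big(\int_{-\infty}^y\big(b(c,t)-\theta\big)\nu_c(t)\,dt\Big)^2dy>0.
$$
These quantities depend only on $\beta,\gamma,r$. When we vary $p$ below, we adjust $\delta$ to keep $r$ fixed.

**Theorem 2.** *Let $m=\infty$ and $\theta>0$. There is a constant $C_0=C_0(\beta,\gamma,r)$ such that, for every $p\in(0,1)$ and with $\tau=(1-p)/p$,*
$$
|g^h-\bar g|+|h^h-\bar h|+|P^h-\bar P|+\Big|w^h-\frac{\bar P}\theta(1+\tau\sigma^2)\Big|\le C_0\,\tau^{3/2}.\tag{8}
$$
*Furthermore, for every $p\in(0,1)$,*
$$
\frac{P^h}\theta\le w^h\le\big(1+\tau(1-r)^2\big)\frac{P^h}\theta.\tag{9}
$$

The proof is in Appendix C. The parameter $\tau$ is the ratio of the speeds of the two coordinates in (5), so averaging would suggest an error of order $\tau$. By (8), the term of that order vanishes for $g^h$, $h^h$ and $P^h$. In the medical unit of [14, §5.1], $p=0.975$ and $\tau^{3/2}\approx0.004$.

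## 5 Model analysis and managerial implications

### 5.1 Comparison with the fixed-point heuristic

The heuristic of [14] solves $\alpha=f^b(\beta-\alpha,\gamma-\alpha/\sqrt r)$ and evaluates $g^b$ and $h^b$ at the shifted parameters. Call the results $g^{\rm fp}$ and $h^{\rm fp}$. The authors of [14] remark that the heuristic is not asymptotically exact, and they observe numerically that it underestimates the load. We prove the direction of the error when returns are frequent.

**Proposition 2.** *Let $\theta>0$. Every solution $\alpha$ gives $g^{\rm fp}<\bar g$ and $h^{\rm fp}<\bar h$. Hence, for fixed $\beta,\gamma,r$ and all $p$ sufficiently close to one, $g^{\rm fp}<g^h$ and $h^{\rm fp}<h^h$.*

The proof is in Appendix D. Table 1 compares (7) with the heuristic and simulated values reported in [14, Appendix E]. The two approximations are comparable for $r=0.1$, and (7) is much closer to the simulations in the other two cases.

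| Measure | $(r,p)$ | Heuristic | Formula (7) | Simulated, $R_1=100$ | Simulated, $R_1=250$ |
|---|---|---|---|---|---|
| $\mathbb P(\text{delay})$ | (0.10, 0.90) | 0.208 | 0.215 | 0.220 | 0.211 |
| | (0.25, 0.75) | 0.184 | 0.203 | 0.210 | 0.203 |
| | (0.50, 0.50) | 0.144 | 0.181 | 0.186 | 0.178 |
| $\sqrt{R_1}\,\mathbb EW$ | (0.10, 0.90) | 0.178 | 0.193 | 0.193 | 0.185 |
| | (0.25, 0.75) | 0.128 | 0.153 | 0.152 | 0.153 |
| | (0.50, 0.50) | 0.071 | 0.101 | 0.101 | 0.096 |

*Table 1: The holding model with $\beta=\gamma=\mu=1$.*

### 5.2 Dimensioning and the role of $p$

To meet a target delay probability with an unlimited holding room, choose $(\beta,\gamma)$ with $\theta>0$ and $\bar g$ equal to the target, and round (3). By Theorems 1 and 2, for large $\lambda$ the target is missed by at most $C_0\tau^{3/2}+CR_1^{-1/2}$.

**Managerial insight.** With an unlimited holding room, a positive safety margin for each resource does not ensure stability, because $\theta$ may still be negative. Also, the limits under blocking depend on the network only through $r$, whereas under holding the number of visits matters too. Indeed, (8) shows that $w^h$ is not constant in $p$ for fixed $\beta,\gamma,r$.

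## 6 Conclusions and future research

We extended the QED limit theorem for the restricted Erlang-R queue from blocking to holding, with a rate of convergence. For fixed $p$ and $\ell>0$ the limit is characterized by (5), and we do not have it in closed form. We have not treated the boundary case $\theta=0$ or shown that the constant in Theorem 1 is uniform in $p$. The stochastic ordering in [14, Conjecture 1] is not settled here.

## Appendix A: Proof of Proposition 1

Write $b_\varepsilon=\min\{(x\wedge c_\varepsilon)-y,\beta_\varepsilon\}$, so that $B=R_1(1+\varepsilon b_\varepsilon)$. A superscript $c$ on $b$ or $b_\varepsilon$ denotes its value when all beds are occupied. Let $\theta_\varepsilon$ be the mean of $b^c_\varepsilon$ in the closed ward. The criterion in §3.1 reads $\theta_\varepsilon>0$, so it suffices to show that $\theta_\varepsilon\to\theta$.

In the closed ward, $K$ is a birth–death chain. The ratio of its stationary probabilities at $k+1$ and $k$ is
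$$
\frac{(n-k)\wedge s}{\xi(k+1)}=\frac{1+\varepsilon b^c_\varepsilon(y)}{1+\varepsilon\xi(y+\varepsilon)}.
$$
This ratio decreases in $k$. Its logarithm is $\varepsilon(b^c(y)-\xi y+o(1))$, locally uniformly in $y$. Since $(\log\nu_c)'=b^c-\xi y$, the scaled law converges to $\nu_c$ and has uniformly exponential tails. Hence $\theta_\varepsilon\to\theta$.

For (4), view $\nu_c$ as a density in $z=c-y$. It has two Gaussian pieces:

- on $z>\beta$, with mean $c-\beta/\xi$ and variance $1/\xi$;
- on $z<\beta$, with mean $\gamma\sqrt r$ and variance $1-r$.

Rescale it to equal $\sqrt\xi$ at $z=\beta$. The pieces then have masses $M(\omega)$ and $\sqrt rM(-\omega\sqrt r)$. The second has first moment $r\gamma M(-\omega\sqrt r)-\sqrt{r(1-r)}$. This gives $\theta$ and $g^c$. Finally, $\nu_c(b-\xi y)=0$ and $y=c-b-(z-\beta)^+$ give $h^c=c-\theta/r$. ∎

## Appendix B: Proof of Theorem 1

Take $\mu=1$ by rescaling time. In this appendix, constants may depend on $\beta,\gamma,\ell,r,p$ but not on small $\varepsilon$.

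Put $\nabla_i^\pm u=\pm(u(\cdot\pm\varepsilon e_i)-u)/\varepsilon$. By (1), the scaled chain has generator
$$
\mathcal A_\varepsilon u=q\big(\nabla_1^+\nabla_1^-u-b_\varepsilon\nabla_1^-u\big)+p\big(\nabla_2^+\nabla_2^-u+b_\varepsilon\nabla_2^+u-\xi y\nabla_2^-u\big).\tag{10}
$$
At $N=n+m$ we use the convention $u(x+\varepsilon,y)=u(x,y)$. Every other point outside the state space has coefficient zero in (10).

If $\ell<\infty$, we extend all functions and densities on $\Omega$ evenly across $x=c+\ell$, and we extend the horizontal drift oddly. Folding the resulting diffusion on $\mathbb R^2$ gives the reflected diffusion. If $\ell=\infty$, the word "even" below imposes no condition. On $\Omega$, let $\Gamma=x^++(x^-)^2+y^2$.

**Standard facts.** Let $\mathcal B$ be an elliptic operator on $\mathbb R^2$ with constant second-order coefficients and a Borel drift of at most linear growth. By Girsanov's theorem, it generates a strong Feller diffusion $Z$ whose transition laws are equivalent to Lebesgue measure. Itô's formula applies to functions in $W^{2,8}_{\rm loc}$ [13]. We use three facts.

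- **(F1)** Suppose $1\le V\in W^{2,\infty}_{\rm loc}$ tends to infinity and $\mathcal BV\le C-V/C$. Then there is a unique invariant law $\pi$, it satisfies $\pi(V)<\infty$, and $|\mathbb E_{\mathbf x}F(Z_t)-\pi(F)|\le C'e^{-t/C'}V(\mathbf x)$ whenever $|F|\le V$ [15, Theorem 6.1].
- **(F2)** Suppose $u\in W^{2,8}_{\rm loc}$ solves $\kappa u-\mathcal Bu=G$ with $\kappa$ bounded. For discs $O_1,O_2$ of radii $1,2$ about $\mathbf x$,
$$\|u\|_{W^{2,8}(O_1)}\le C(1+|\mathbf x|)^C\big(\|u\|_{L^1(O_2)}+\|G\|_{L^\infty(O_2)}\big).$$
This is [8, Theorems 9.11 and 9.20], applied on discs of radius comparable to $1/(1+|\mathbf x|)$.
- **(F3)** For bounded $G$ and bounded $\kappa\ge0$, the Dirichlet problem for that equation on a disc, with continuous boundary data, has a solution in $W^{2,8}_{\rm loc}$ that is continuous up to the boundary [8, Corollary 9.18].

The probabilistic solutions used below are continuous by the strong Feller property. By (F3), Itô's formula and the strong Markov property, they are $W^{2,8}_{\rm loc}$ solutions.

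We first state two lemmas.

**Lemma 1.** *The diffusion has a unique invariant law, with a density $\pi$ that is positive almost everywhere. For some $a_0>0$,*
$$\pi(e^{a_0\Gamma})+\pi_\varepsilon(e^{a_0\Gamma})\le C.$$
*For each Borel $F$ with $|F|\le1+|\mathbf x|$ on $\Omega$, the equation $\mathcal Au=\pi(F)-F$ has an even solution $u\in W^{2,8}_{\rm loc}$. With $J=(1+|\mathbf x|)(|\nabla u|+|\nabla^2u|)$, it satisfies, for every $a>0$ and uniformly in $F$,*
$$|u|\le C_ae^{a\Gamma},\qquad \int J^8e^{-a\Gamma}\le C_a.$$

**Lemma 2.** *We have $\|\nabla_i^\pm\sqrt{\pi_\varepsilon}\|_2\le C$ and $\|\pi_\varepsilon\|_2\le C$. Each of the events $\{N=j\}$, $\{K=j\}$ and $\{N-K=j\}$ has probability at most $C\varepsilon$.*

### B.1 Proof of Lemma 1

We construct a Lyapunov function for the chain and the diffusion together. For the chain we use the untranslated coordinates, drop the subscript $\varepsilon$ from $\mathcal A,b,c,\beta,\theta$, and read $\chi'$ as $\nabla_2^+\chi$.

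*Step 1: the interior of the facility.* Let $\hat x=(c-x)^+$ and
$$\Theta=\frac{\hat x^2}{2q}+\frac{y^2}{2p}.$$
This function has a Lipschitz gradient and does not depend on $x$ for $x\ge c$. Blocking therefore does not affect it. The total jump rate of the chain is at most $C\varepsilon^{-2}$. With $t=\hat x+y$ we have $b=(c-t)\wedge\beta$, and in both settings
$$\mathcal A\Theta\le C+tb-\xi y^2.$$
If $t\ge0$, then $tb\le ct-t^2$. If $t<0$, then $b\ge c\wedge\beta$ and $|t|\le|y|$, so $tb\le C|y|$. Since $\hat x\le t^++|y|$, it follows that $\mathcal A\Theta\le C-\Theta/C$.

A jump changes $\Theta$ by at most $C\varepsilon(1+\sqrt\Theta)$, which is uniformly bounded on the state space. For $a\le1$, in both settings,
$$\mathcal Ae^{a\Theta}\le e^{a\Theta}\big(a\,\mathcal A\Theta+Ca^2(1+\Theta)\big).$$
So for every small $a>0$,
$$\mathcal Ae^{a\Theta}\le C_a-e^{a\Theta}.\tag{11}$$
If $\ell<\infty$, take $V_a=e^{a\Theta}$.

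*Step 2: the unlimited holding room.* Let $p\mathcal A^c$ be the generator of $y$ in the closed ward. Let $\chi(y)$ solve $\mathcal A^c\chi=\theta-b^c$ and vanish at the state nearest to $0$. For the diffusion, we take the solution with
$$\nu_c\chi'=\int_{-\infty}^y(\theta-b^c)\nu_c.\tag{12}$$
For the chain, $\chi'$ is likewise a positive multiple of the partial sum of the right-hand side against the stationary law. Thus a centered nondecreasing right-hand side gives a nonincreasing solution, and vice versa.

Now $\theta-b^c$ is nondecreasing, whereas
$$\mathcal A^c\big(\chi+(1-r)y\big)=\theta-r(b^c+y)$$
is nonincreasing. Both are centered. Therefore
$$-(1-r)\le\chi'\le0.\tag{13}$$

Put $S=x-\tau\chi(y)$. Since $0\le b^c-b\le\hat x$,
$$\mathcal AS=-q\theta+q(b^c-b)(1+\chi')\le-q\theta+q\hat x.$$
As $S$ is uniformly Lipschitz, this gives
$$\mathcal Ae^{aS}\le e^{aS}(-aq\theta+aq\hat x+Ca^2).$$
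By Appendix A, $\theta$ stays bounded away from zero. Also,
$$aq\hat xe^{aS}\le C_ae^{a\tau|y|}\le C_a'+\tfrac12e^{a\Theta}.$$
Together with (11), this shows that $V_a=e^{a\Theta}+e^{aS}$ satisfies $\mathcal AV_a\le C_a-V_a/C_a$ for every small $a$.

*Step 3: conclusion.* In both cases $C^{-1}e^{a\Gamma/C}\le V_a\le Ce^{Ca\Gamma}$. The drift inequality bounds the stationary mean of $V_a$ for the chain, uniformly in $\varepsilon$. Fact (F1) gives the claims about $\pi$. The even function
$$u(\mathbf x)=\int_0^\infty\big(\mathbb E_{\mathbf x}F(Z_t)-\pi(F)\big)\,dt$$
solves the Poisson equation, and $|u|\le C_aV_a$ for every small $a$. Since $a$ is arbitrary, (F2) gives the bound on $J$. ∎

### B.2 Proof of Lemma 2

From here on, $\mathcal A_\varepsilon$ acts on functions on the plane. Its coefficients are constant on each square and equal those of the corresponding state.

Let $\varphi=\sqrt{\pi_\varepsilon}$. The stationary law has finite entropy by Lemma 1, and the jump rates are bounded. Applying $t-1\ge\log t$ to each jump of positive rate gives
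$$\int_\Omega\varphi\,\mathcal A_\varepsilon\varphi\ge\tfrac12\int_\Omega\pi_\varepsilon\,\mathcal A_\varepsilon\log\pi_\varepsilon=0.$$
Insert (10) and sum the second differences by parts. There is no boundary term, because $\varphi$ is even. We obtain
$$\sum_i\|\nabla_i^+\varphi\|_2^2\le C\,\|(1+|\mathbf x|)\varphi\|_2\sum_i\|\nabla_i^+\varphi\|_2.$$
Lemma 1 now gives the first bound. By Cauchy–Schwarz, also $\|\nabla_i^\pm\pi_\varepsilon\|_1\le C$.

Telescoping along a row and along a column gives
$$\pi_\varepsilon(x,y)\le\int|\nabla_1^+\pi_\varepsilon|(x',y)\,dx',\qquad \pi_\varepsilon(x,y)\le\int|\nabla_2^+\pi_\varepsilon|(x,y')\,dy'.$$
Multiplying these and integrating yields $\|\pi_\varepsilon\|_2\le C$. They also show that a set with at most one square per row, or at most one per column, has mass at most $C\varepsilon$. ∎

### B.3 Approximation of the stationary distribution

Let $F,u,J$ be as in Lemma 1. For $|\mathbf h|\le1$ and small $a$, Hölder's inequality and the two lemmas give
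$$
\int\pi_\varepsilon(\cdot+\mathbf h)J^2\le\Big(\int\pi_\varepsilon(\cdot+\mathbf h)e^{a\Gamma/2}\Big)^{1/2}\Big(\int\pi_\varepsilon^2\Big)^{1/4}\Big(\int J^8e^{-a\Gamma}\Big)^{1/4}\le C.\tag{14}
$$

Apply stationarity of the chain to the averages of $u$ over the squares. Evenness of $u$ supplies the convention at $N=n+m$, so $\int_\Omega\pi_\varepsilon\mathcal A_\varepsilon u=0$. Hence
$$\pi_\varepsilon(F)-\pi(F)=\int_\Omega\pi_\varepsilon(\mathcal A_\varepsilon u-\mathcal Au).$$

The drift coefficients of the two operators differ by at most $Cd$, and
$$|\nabla_i^\pm u-\partial_iu|\le\varepsilon\int_0^1|\partial_i^2u(\cdot\pm t\varepsilon e_i)|\,dt.$$
By (14), the first-order terms contribute at most $Cd$.

In the second-order terms the integrand is even, so we may integrate over $\mathbb R^2$. We use
$$\nabla_i^+\nabla_i^-u=\int_{-1}^1(1-|t|)\,\partial_i^2u(\cdot+t\varepsilon e_i)\,dt$$
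and move the translation onto $\pi_\varepsilon$. Because $\pi_\varepsilon$ is constant on squares,
$$
\Big|\int\pi_\varepsilon(\nabla_i^+\nabla_i^-u-\partial_i^2u)\Big|
\le\varepsilon\sum_\pm\int|\nabla_i^\pm\pi_\varepsilon|\,J
=\varepsilon\sum_\pm\int|\nabla_i^\pm\varphi|\,\big(\varphi+\varphi(\cdot\pm\varepsilon e_i)\big)J.
$$
This is at most $C\varepsilon$ by Cauchy–Schwarz, Lemma 2 and (14). Taking $F=(1+|\mathbf x|)\operatorname{sign}(\pi_\varepsilon-\pi)$ proves (6).

### B.4 Approximation of the performance measures

On each square, $b_\varepsilon$, $\varepsilon(Q_1-s)^+$ and $\varepsilon H$ differ from $b$, $(z-\beta)^+$ and $(x-c)^+$ by at most $Cd$. The events $\{Q_1>s\}$ and $\{n\le N<n+m\}$ differ from $\{z>\beta\}$ and $\{x>c\}$ only on $O(d/\varepsilon)$ of the lattice lines in Lemma 2. These lines have total probability $O(d)$. Finally, $\mathbb EB=R_1(1+\varepsilon\mathbb Eb_\varepsilon)$. Substituting in (2) and using (6) completes the proof. ∎

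## Appendix C: Proof of Theorem 2

Here $\ell=\infty$ and $0<\theta<\beta$. Constants $C$ and $O(\cdot)$ depend only on $\beta,\gamma,r$. Put
$$
\mathcal D_1u=u_x-bu,\qquad \mathcal D_2u=u_y+(b-\xi y)u,\qquad \mathcal L=\mathcal A/p=\tau\mathcal D_1\partial_x+\mathcal D_2\partial_y,
$$
$$
\kappa=\xi+\tau b_x-b_y,\qquad D=\{x>c,\ z<\beta\}.
$$
Almost everywhere, $b_x=\mathbf 1\{x<c,\ z<\beta\}$ and $b_y=-\mathbf 1\{z<\beta\}$. Hence $\kappa\ge\xi$, $\kappa=1/(1-r)$ on $D$, and
$$\mathcal D_1\mathcal D_2-\mathcal D_2\mathcal D_1=b_x+b_y=-\mathbf 1_D.\tag{15}$$
Call $u$ *$k$-tame* if its $W^{k,1}$ norms over unit discs grow at most polynomially. Let $\pi_1$ be the $x$-marginal of $\pi$.

**Lemma 3.** *There is an exponentially decaying function $\psi\in C^1(\mathbb R^2)$ with*
$$\psi_y=\tau(\pi_x+b\pi),\qquad \psi_x=-\pi_y+(b-\xi y)\pi.\tag{16}$$
*For 1-tame $v$ and 2-tame $u$,*
$$\tau\pi(\mathcal D_1v)=\int\psi v_y,\qquad \pi(\mathcal D_2v)=-\int\psi v_x,\tag{17}$$
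$$\int\psi\,(\kappa u-\mathcal Lu)=\tau\pi(u\mathbf 1_D).\tag{18}$$
*Moreover, $\pi_1\le\beta$, $\pi(|b|)\le2\beta$, and*
$$0\le\psi\le\tau(1-r)\pi,\qquad \int_{x<c}\psi\le C\tau^{3/2}.\tag{19}$$

For a function $F$ on the plane, define
$$\bar F(x)=\nu_x(F(x,\cdot)),\qquad v_F(x,y)=\frac1{\nu_x(y)}\int_{-\infty}^y\big(F(x,t)-\bar F(x)\big)\nu_x(t)\,dt.$$
Then $\mathcal D_2v_F=F-\bar F$, and neither $\bar F$ nor $v_F$ involves $p$.

**Lemma 4.** *If $F$ is a bounded or Lipschitz function of $z$, then $v_F$ is bounded and Lipschitz. It does not depend on $x$ for $x\ge c$.*

### C.1 Proof of Lemma 3

The invariant density lies in $W^{1,8}_{\rm loc}$ by [2], and it solves
$$\tau\partial_x(\pi_x+b\pi)+\partial_y\big(\pi_y-(b-\xi y)\pi\big)=0.$$
The drift is Lipschitz, so $\pi\in W^{2,8}_{\rm loc}\subset C^1$. By (F2) and Lemma 1, $\pi$ and $\nabla\pi$ decay exponentially. The rate of decay may depend on $p$, and we use it only to justify integrations by parts.

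The displayed equation is the compatibility condition for (16), so $\psi$ exists. Its gradient decays exponentially, so $\psi$ has a limit at infinity, which we set to zero. Integration by parts gives (17).

Apply the first identity in (17) to $\mathcal D_2u$ and the second to $\tau\mathcal D_1u$, and subtract. Since
$$\partial_y\mathcal D_2u+\tau\partial_x\mathcal D_1u=\mathcal Lu-\kappa u,$$
equation (15) yields (18).

Integrating the first equation of (16) over $y$ gives $\pi_1'=-\int b\pi\,dy$. Thus $\pi(b)=0$ and $\pi_1(t)=\pi(b\mathbf 1\{x>t\})$. As $b\le\beta$, we get $\pi_1\le\beta$ and $\pi(|b|)\le2\beta$.

For bounded $G\ge0$, let $Z$ have generator $\mathcal L$ and put
$$u(\mathbf x)=\mathbb E_{\mathbf x}\int_0^\infty e^{-\int_0^t\kappa(Z_{t'})\,dt'}G(Z_t)\,dt.$$
This function is nonnegative and bounded, and it solves $\kappa u-\mathcal Lu=G$. It is 2-tame by (F2), so $\pi(\mathcal Lu)=0$. By (18),
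$$0\le\int\psi G=\tau\pi(u\mathbf 1_D)\le\tau(1-r)\pi(\kappa u)=\tau(1-r)\pi(G).$$
Since $\psi$ and $\pi$ are continuous, this proves the pointwise bound in (19). That bound implies the integral bound when $\tau\ge1$.

Let $\tau\le1$. Choose $a_1>0$ with $a_1^2+\beta a_1=\xi$, and put $a=a_1/\sqrt\tau$ and $u=e^{-a(x-c)^+}$. On $x<c$ we have $\kappa u-\mathcal Lu=\kappa\ge\xi$. On $x>c$,
$$\kappa u-\mathcal Lu=(\kappa-\tau a^2-\tau ab)u\ge0.$$
Apply (18) to mollifications of $u$ and pass to the limit. The kink contributes $\tau a\int\psi(c,y)\,dy\ge0$ to the left side. Therefore
$$\xi\int_{x<c}\psi\le\tau\int_c^\infty e^{-a(x-c)}\pi_1(x)\,dx\le\frac{\beta}{a_1}\tau^{3/2}.\qquad∎$$

### C.2 Proof of Lemma 4

The last claim follows from the definitions. For $x\le c$, write $v_F=v(x,z)$ and $G=F-\bar F(x)$. As a density in $z$, $\nu_x$ has logarithmic derivative $-\zeta$, where
$$\zeta(z)=(z\wedge\beta)+\xi(z-x),\qquad \xi\le\zeta'\le1+\xi.$$
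Thus $v_z=\zeta v-G$ and
$$v(x,z)=\int_0^\infty G(z+t)E(t)\,dt,\qquad E(t)=\exp\Big(-\int_z^{z+t}\zeta\Big).\tag{20}$$

Suppose $\zeta(z)\ge0$. The other case is symmetric: since $G$ is centered, we may integrate to the left instead. We have $E(t)\le e^{-\zeta(z)t-\xi t^2/2}$, so
$$\int_0^\infty t^kE(t)\,dt\le C(1+|\zeta(z)|)^{-k-1},\qquad k=0,1.$$
If $G$ is bounded, this bounds both $v$ and $v_z$ by $C\|G\|_\infty$.

If $F$ is Lipschitz, then $|G|\le C(1+|\zeta|)$, because $\zeta'\ge\xi$ and $\nu_x(\zeta^2)=\nu_x(\zeta')\le1+\xi$. So $v$ is bounded. Using $\int_0^\infty\zeta(z+t)E(t)\,dt=1$, we find
$$v_z=\int_0^\infty\big[\zeta(z)G(z+t)-\zeta(z+t)G(z)\big]E(t)\,dt.$$
The bracket is at most $Ct(1+|\zeta(z)|)$ in absolute value, so $v_z$ is bounded too.

Finally, differentiate (20) in $x$ at fixed $z$, using $\partial_xE=\xi tE$. By Fubini's theorem, $v_x$ is given by (20) with $G$ replaced by $\xi v-\bar F'(x)$. This function is centered and bounded, because $\bar F'=\xi\operatorname{Cov}_{\nu_x}(z,F)=\xi\nu_x(v)$. The bounded case therefore bounds $v_x$. ∎

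### C.3 Delay probability, mean wait and holding probability

Let $\bar\pi$ be the probability density proportional to $\pi_*e^{-\theta(x-c)^+}$. Its conditional densities are $\nu_x$. Its $x$-marginal satisfies $\bar\pi_1'=-\bar b\,\bar\pi_1$, where $\bar b=\theta$ on $x\ge c$.

Conditionally on $x<c$, the density $\bar\pi$ is the blocking limit. Hence
$$f^b=\frac{\bar\pi_1(c)}{\bar\pi(x<c)},\qquad \bar\pi(x>c)=\frac{\bar\pi_1(c)}\theta.$$
It follows that $\bar P$, $\bar g$ and $\bar h$ are the $\bar\pi$-means of
$$\mathbf 1\{x>c\},\qquad \mathbf 1\{z>\beta\},\qquad (z-\beta)^+.$$
Let $F$ be one of these three functions. For the first, $v_F=0$. In each case $\bar F$ is nonnegative, nondecreasing, and constant on $x>c$, so it is bounded. Define
$$k(x)=\frac1{\bar\pi_1(x)}\int_{-\infty}^x\big(\bar F-\bar\pi(F)\big)\bar\pi_1,\qquad\text{so that}\qquad k'-\bar bk=\bar F-\bar\pi(F).$$

We check that $k$ is bounded and Lipschitz. Integrating from $+\infty$ instead shows that $k$ is constant on $x\ge c$. The function $\bar b$ is nondecreasing, and $\nu_x(\zeta)=0$ gives $\bar b(x)\le rx$ for $x\le c$. For $x\le-1$ we therefore have $|k|\le C/|\bar b|$, which bounds both $k$ and $k'$. On $[-1,c]$ they are bounded by continuity.

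Now
$$F-\bar\pi(F)=\mathcal D_1k+\mathcal D_2(v_F+kv_b).$$
By (17), the first term has $\pi$-mean zero, and
$$\pi(F)-\bar\pi(F)=-\int\psi\,\partial_x(v_F+kv_b).$$
By Lemma 4, the derivative is bounded independently of $p$ and vanishes on $x>c$. Thus (19) gives $|\pi(F)-\bar\pi(F)|\le C\tau^{3/2}$.

### C.4 Mean wait for a bed

Apply the first identity in (17) to $(x-c)^+$ and the second to $(x-c)^+v_b$. On $x\ge c$ we have $v_b=-\chi'$, by (12). This gives
$$P^h=\pi\big(b(x-c)^+\big),\qquad \pi\big((b-\theta)(x-c)^+\big)=\int_{x>c}\psi\chi'.$$
Hence
$$\theta w^h=P^h+I,\qquad I=-\int_{x>c}\psi\chi'.\tag{21}$$
By (13) and (19), $0\le I\le\tau(1-r)^2P^h$. This proves (9), and also the remaining part of (8) for $\tau\ge1$.

Let $\tau\le1$. Lemma 4, applied to $\chi(c-z)$, gives a bounded Lipschitz function $u(y)$ with
$$u'+(b^c-\xi y)u=\chi-\nu_c(\chi).$$
Differentiating shows that $\kappa u-\mathcal Lu=-\chi'$ on $x>c$.

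Let $\vartheta(x)$ be smooth, equal to $0$ for $x\le c-1$ and to $1$ for $x\ge c$. On the strip in between, $|b-b^c|\le1$, so
$$|\kappa\vartheta u-\mathcal L(\vartheta u)|\le C(1+\tau|b|).$$
Apply (18) to $\vartheta u$. By (19) and $\pi(|b|)\le2\beta$,
$$I=\tau\,\pi\big(G(y)\mathbf 1\{x>c\}\big)+O(\tau^{3/2}),\qquad G=u\,\mathbf 1\{y>c-\beta\}=-u\,(b^c)'.$$
Two integrations by parts give
$$\nu_c(G)=\nu_c\big((b^c-\theta)\chi\big)=\nu_c(\chi'^2)=\sigma^2.$$
Since $G$ is bounded, Lemma 4 gives a bounded function $v(y)$ with $\mathcal D_2v=G-\sigma^2$ on $x>c$. By (16), (19) and $\pi_1\le\beta$,
$$\pi\big((G-\sigma^2)\mathbf 1\{x>c\}\big)=\int_{x>c}v\,\psi_x=-\int v(y)\psi(c,y)\,dy=O(\tau).$$
Therefore $I=\tau\sigma^2P^h+O(\tau^{3/2})$. Substituting this and $P^h=\bar P+O(\tau^{3/2})$ in (21) completes the proof. ∎

## Appendix D: Proof of Proposition 2

Since $f^b>0$, we have $\alpha>0$. Take the blocking density with parameters $(\beta-\alpha,\gamma-\alpha/\sqrt r)$ and translate it by $(\alpha/r,\alpha/\xi)$. The result is proportional to $e^{\alpha x}\pi_*\mathbf 1\{x<c\}$. Let $\rho_1$ be its $x$-marginal. The fixed-point equation becomes $\rho_1(\bar b)=0$. For $F=\mathbf 1\{z>\beta\}$ or $F=(z-\beta)^+$, the heuristic value is $\rho_1(\bar F)$.

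Let $\rho_2$ be the law of $x\wedge c$ under $\bar\pi$. Then $\rho_2(\bar b)=0$, and $\rho_2(\bar F)$ is $\bar g$ or $\bar h$. On $x<c$, the density of $\rho_1$ relative to $\rho_2$ is proportional to $e^{\alpha x}$, and only $\rho_2$ has an atom at $c$. So there is $x_1<c$ such that $\rho_2-\rho_1$ has positive density on $(-\infty,x_1)$ and negative density on $(x_1,c)$.

Choose $a_0,a_1$ so that $\Lambda=\bar F-a_0-a_1\bar b$ vanishes at $x_1$ and $c$. Both $\bar F$ and $\bar b$ are strictly increasing on $x\le c$, so $a_1>0$. The function $F-a_0-a_1(z\wedge\beta)$ decreases up to $z=\beta$ and is nondecreasing afterwards. It therefore changes sign at most twice.

Up to a positive factor, $\Lambda(x)$ is the integral of this function against $e^{\xi xz}$ times a fixed positive weight. By Descartes' rule of signs for Laplace transforms, $\Lambda$ has at most two zeros, counted with multiplicity. Since $\bar b(x)\le rx$, it is positive near $-\infty$. Hence $\Lambda>0$ on $(-\infty,x_1)$ and $\Lambda<0$ on $(x_1,c)$. Consequently,
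$$\rho_2(\bar F)-\rho_1(\bar F)=\int\Lambda\,d(\rho_2-\rho_1)>0.$$
This gap does not depend on $p$, so the second assertion follows from (8). ∎
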